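\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\lc}{\mathcal{L}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\up}{\widehat\upsilon}
\newcommand{\xa}{\widehat x_0}
\newcommand{\xf}{\widehat x_f}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A converse to the Hamiltonian sufficient conditions in optimal control with end-point constraints}
\author{Claude}
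\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Hamiltonian approach of Stefani and Zezza proves strong local optimality by means of a super-Hamiltonian whose flow, issued from a horizontal Lagrangian manifold, has a bi-Lipschitz projection. Such certificates have been built for one type of extremal at a time. We determine when they exist for normal extremals of smooth Bolza problems with compact control set, fixed final time and end points on two submanifolds. The reference control is only measurable, and competitors may use relaxed controls. A strict strong local minimiser has a certificate if and only if its end-point constraints admit an exact penalty, smooth at the initial point and $C^{1,1}$ at the final one. Our main theorem says that this is the case under two hypotheses: quadratic growth of the cost on admissible trajectories, in an order weak enough for first order singular arcs, and a matching controllability condition. No Legendre condition or switching structure is assumed. Examples show that Lipschitz regularity of the flow cannot be improved, and that without the two hypotheses a unique normal minimiser may have no certificate for a set of final conditions of positive measure.
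\end{abstract}

\noindent\textbf{\textit{MSC Classification.}} 49K15, 49L20, 49J30

\section{Introduction}

Weierstrass proved that an extremal is a strong minimiser by surrounding it with a field. In optimal control the maximised Hamiltonian is often too irregular to generate one. Stefani and Zezza \cite{SZ} isolated what the argument needs: a \emph{super-Hamiltonian}, which dominates the maximised Hamiltonian along its own flow; a horizontal Lagrangian manifold from which this flow starts; a bi-Lipschitz projection of the flow onto the state space; and a minimum property at the final point. We call such data a \emph{Hamiltonian certificate}. The project described in \cite{SZ} is to obtain certificates by a single scheme, in which a penalty first removes the constraint on the initial point and the invertibility of the projection is proved afterwards.

Hamiltonian proofs of optimality are known for bang--bang extremals with simple switches \cite{ASZ} or a double switch \cite{PSp}, for several kinds of singular and bang--singular extremals \cite{PSt,CSt,CP}, and recently for piecewise regular extremals \cite{AM}. Each starts from a prescribed finite sequence of arcs and from strict Legendre-type inequalities. Quadratic growth of the cost has also been studied by direct expansions which produce no field, see \cite{MO,ABDL}. This raises the question whether the Hamiltonian approach is tied to special structures, or whether every nondegenerate minimiser has a certificate.

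We answer it for normal extremals of smooth problems with compact control set and fixed final time, minimality being understood among relaxed controls. The results are the following.

\begin{itemize}
\item A strict strong local minimiser has a certificate if and only if it remains a minimiser when the end points are set free and the end-point costs are suitably extended off the constraints (Theorem \ref{char}).

\item \emph{If the cost grows quadratically on the admissible trajectories (Assumption \ref{growth}) and the final point can be steered by variations whose cost is of second order (Assumption \ref{contr}), then a certificate exists} (Theorem \ref{main}). The dynamics may be nonlinear in the control, and the reference control is only measurable. The initial manifold comes from a quadratic penalty, as foreseen in \cite{SZ}, and the super-Hamiltonian is the reference Hamiltonian plus a potential.

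\item Without these two assumptions the constraints are a real obstruction, which cannot be avoided by discarding a null set of data. We build a problem with a Lipschitz value function in which, for a set of final conditions of positive measure, the minimiser is unique and normal and has no certificate (Theorem \ref{bad}). Moreover the Lipschitz flows of \cite{SZ} cannot be replaced by flows with $C^1$ Lagrangian graphs (Example \ref{sharp}).
\end{itemize}

Two ideas lead to the positive results. The first is a way to insert a $C^{1,1}$ subsolution of the Hamilton--Jacobi equation between the forward and the backward value functions. We mollify them at a scale given by their gap and we pass from one to the other at each change of scale, using minima and maxima in turn. The second is an identity which eliminates the symplectic area of the lift of a competitor. This area is not bounded by the order of growth, and its elimination lets us prove that the penalty is exact without a second variation.

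Earlier converse results give less regular objects or need more regular Hamiltonians. Clarke and Vinter \cite{CV} obtain Lipschitz verification functions under a calmness hypothesis, and Vinter \cite{V} obtains smooth subsolutions which verify optimality in the limit. For Tonelli Hamiltonians, critical subsolutions of class $C^1$ and $C^{1,1}$ are due to Fathi and Siconolfi \cite{FS} and to Bernard \cite{B1}, whose proof uses the smooth Hamiltonian flow. For Hamiltonians which are smooth off the zero section, \cite{CFS} deduces local $C^2$ regularity of the value function from a proximal subgradient. Our insertion theorem is a version, with a differential constraint, of a lemma of Ilmanen (see \cite{B2}). Theorem \ref{penalty} is a nonlinear version of the lemma of Hestenes \cite{H} on quadratic forms invoked in \cite{SZ}; finite-dimensional counterparts for augmented Lagrangians are in \cite{MMS}.

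\subsection{The problem}

Let $M$ be a smooth $n$-dimensional manifold, $N_0,N_f$ embedded submanifolds, $U\subset\R^m$ a compact set and $T>0$. The problem is to minimise
\begin{equation}\label{cost}
J(\xi,\upsilon)=c_0(\xi(0))+c_f(\xi(T))+\int_0^Tf^0(\xi(t),\upsilon(t))\,dt
\end{equation}
subject to
\begin{subequations}
\begin{align}
&\dot\xi(t)=f(\xi(t),\upsilon(t))\quad\text{a.e. }t\in[0,T],\label{dyn}\\
&\xi(0)\in N_0,\qquad \xi(T)\in N_f,\label{ends}
\end{align}
\end{subequations}
with controls in $U$. The data $c_0,c_f,f,f^0$ are $C^\infty$ on open sets. A solution $(\xi,\upsilon)$ of \eqref{dyn} is a \emph{pair}, and it is \emph{admissible} if \eqref{ends} holds. We fix an admissible reference pair $(\wh\xi,\up)$, with $\up:[0,T]\to U$ measurable, cost $\wh J$ and end points $\xa,\xf$.

Competitors may use \emph{relaxed} controls: $\upsilon(t)$ is a probability measure on $U$, and a function of $u$ evaluated at $\upsilon(t)$ means its average. This is the natural class for a converse, since a certificate proves optimality within it. If $f,f^0$ are affine in $u$ and $U$ is convex, one can replace each relaxed control by its barycentre and nothing changes. We recall that relaxed controls form a weakly$^*$ sequentially compact set, on which trajectories and integral costs depend continuously \cite{W}.

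\begin{definition}
The reference pair is a strong local minimiser of a functional on a class of pairs if it minimises it among the pairs of the class whose trajectory is uniformly close enough to $\wh\xi$. The minimum is strict if all such pairs which attain it have trajectory $\wh\xi$.
\end{definition}

\section{Notations and preliminary results}

A function is $C^{1,1}$ if its differential is locally Lipschitz. A map $(t,z)\mapsto\varphi(t,z)$ is \emph{Lipschitz--Carath\'eodory} if it is bounded and measurable in $t$ and locally Lipschitz in $z$, uniformly for a.e.\ $t$. The letter $C$ denotes constants which may change from line to line.

\subsection{The Pontryagin maximum principle}

Let $\pi:T^*M\to M$ be the projection and $\vec H$ the Hamiltonian vector field of $H$. Set
\[
F(\ell,u)=\langle\ell,f(\pi\ell,u)\rangle-f^0(\pi\ell,u),\qquad \wh F_t=F(\cdot,\up(t)),\qquad F_{\max}=\max_{u\in U}F(\cdot,u).
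\]
The following assumption is in force throughout.

\begin{assumption}\label{PMP}
There is a lift $\wh\lambda$ of $\wh\xi$ which solves the Hamiltonian system of $\wh F_t$, with $\wh F_t(\wh\lambda(t))=F_{\max}(\wh\lambda(t))$ a.e., $\wh\lambda(0)=dc_0$ on $T_{\xa}N_0$ and $\wh\lambda(T)=-dc_f$ on $T_{\xf}N_f$.
\end{assumption}

By \emph{extensions} of $c_0$ and $c_f$ we mean functions $\alpha,\beta$, defined near $\xa,\xf$, such that
\[
\alpha=c_0\text{ on }N_0,\quad d\alpha(\xa)=\wh\lambda(0),\qquad \beta=c_f\text{ on }N_f,\quad d\beta(\xf)=-\wh\lambda(T).
\]
Smooth extensions exist. We write $J_{\alpha,\beta}$ for the functional \eqref{cost} with $\alpha,\beta$ in place of $c_0,c_f$.

\subsection{Hamiltonian certificates}

Let $\alpha$ be a smooth extension of $c_0$, let $\Lambda$ be the graph of $d\alpha$ over a small ball around $\xa$, and let $H_t$ be a time-dependent Hamiltonian. The next definition collects Assumptions 3.1, 3.5, 3.7 and the hypothesis of Theorem 3.10 of \cite{SZ}, on the interval $[0,T]$.

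\begin{definition}\label{cert}
The couple $(\alpha,H)$ is a Hamiltonian certificate if the following hold.
\begin{enumerate}[(H1)]
\item The flow $\hc:[0,T]\times\Lambda\to T^*M$ of $\vec H_t$ is well defined and Lipschitz, and
\[
\vartheta(t,\ell)=\langle\hc_t(\ell),\pi_*\vec H_t(\hc_t(\ell))\rangle-H_t(\hc_t(\ell))
\]
is Lipschitz--Carath\'eodory.
\item $H_t\ge F_{\max}$ on $\hc_t(\Lambda)$, and for a.e.\ $t$ the functions $H_t$ and $\wh F_t$ have the same value and the same Hamiltonian vector at $\wh\lambda(t)$.
\item The map $(t,\ell)\mapsto(t,\pi\hc_t(\ell))$ is bi-Lipschitz onto an open neighbourhood of the graph of $\wh\xi$ in $[0,T]\times M$.
\item The restriction of $c_f+\alpha_T$ to $N_f$ has a local minimum at $\xf$, where $\alpha_t$ is defined by $\alpha_t(\pi\hc_t(\ell))=\alpha(\pi\ell)+\int_0^t\vartheta(s,\ell)\,ds$.
\end{enumerate}
\end{definition}

By \cite[Theorem 3.10]{SZ} a certificate implies strong local optimality. By \cite[Lemmas 3.4 and 3.13]{SZ} the Lipschitz function $(t,x)\mapsto\alpha_t(x)$ satisfies
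\begin{equation}\label{alphat}
d\alpha_t=\hc_t\circ(\pi\hc_t)^{-1},\qquad \partial_t\alpha_t=-H_t\circ d\alpha_t\quad\text{a.e.}
\end{equation}

\begin{definition}
A calibration with initial value $\alpha$ is a $C^{1,1}$ function $S$ on a neighbourhood of the graph of $\wh\xi$ in $[0,T]\times M$ such that
\begin{equation}\label{calib}
S(0,\cdot)=\alpha,\qquad \partial_tS+F_{\max}(d_xS)\le0,\qquad S(T,\xf)=\alpha(\xa)+\int_0^Tf^0(\wh\xi,\up)\,dt,
\end{equation}
and the restriction of $c_f+S(T,\cdot)$ to $N_f$ has a local minimum at $\xf$.
\end{definition}

\subsection{Coordinates}\label{coord}

Choose a Riemannian metric and a smooth curve uniformly close to $\wh\xi$. Normal coordinates centred on this curve, relative to a parallel frame, identify a neighbourhood of the graph of $\wh\xi$ with an open subset of $[0,T]\times\R^n$. The system becomes $\dot x=g(t,x,u)$, with running cost $l(t,x,u)$. After a cut-off away from the graph, $g$ and $l$ are smooth on $[0,T]\times\R^n\times U$ and bounded together with each of their derivatives. In coordinates we write
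\[
F(t,x,p,u)=p\,g(t,x,u)-l(t,x,u),\qquad h(t,x,p)=\max_{u\in U}F(t,x,p,u),\qquad\wh\lambda=(\wh\xi,\wh p).
\]
This changes $F$ by a term independent of $u$. The adjoint equation keeps its form, and the inequality in \eqref{calib} becomes $\partial_tS+h(t,x,\nabla S)\le0$; a function satisfying it is a \emph{subsolution}. The function $h$ is convex in $p$, and Lipschitz where $p$ is bounded.

\section{A converse to the Hamiltonian approach}

We construct subsolutions in Section \ref{sins} and super-Hamiltonians in Section \ref{ssuper}, which leads to the characterisation of Section \ref{sabs}. The main theorem is proved in Section \ref{sends}, and Section \ref{slim} contains the examples.

\subsection{Insertion of a subsolution}\label{sins}

We begin with the standard estimate behind Ilmanen's lemma.

\begin{lemma}\label{osc}
Let $A\le B$ be functions on $\R^n$ with $A+\frac K2|x|^2$ convex and $B-\frac K2|x|^2$ concave. Let $P$ be a subgradient of $A$ at $x$, and let $\varrho>0$ satisfy $B(x)-A(x)\le\varrho^2$. Then $|\nabla V-P|\le C\varrho$ a.e.\ on the ball of centre $x$ and radius $\varrho$, for $V=A$ and $V=B$, with $C$ depending only on $K$.
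\end{lemma}

\begin{proof}
If $P'$ is a supergradient of $B$ at $x$, then for all $w$
\[
A(x)+Pw-\tfrac K2|w|^2\le A(x+w)\le B(x+w)\le B(x)+P'w+\tfrac K2|w|^2 .
\]
Taking $|w|=\varrho$ gives $|P-P'|\le(1+K)\varrho$. Hence the convex or concave function $w\mapsto V(x+w)-Pw\pm\frac K2|w|^2$ has oscillation at most $C\varrho^2$ for $|w|\le2\varrho$. Its gradient is therefore at most $C\varrho$ for $|w|\le\varrho$.
\end{proof}

\begin{theorem}\label{ins}
Let $A\le B$ be bounded Lipschitz functions on $[0,T]\times\R^n$ which solve $\partial_tV+h(t,x,\nabla V)=0$ a.e. Suppose that, for some $K$ and all $t$, $A(t,\cdot)+\frac K2|x|^2$ is convex and $B(t,\cdot)-\frac K2|x|^2$ is concave. Then there is a subsolution $S$, with bounded and globally Lipschitz differential, such that $A\le S\le B$. For each $t$ the functions $S(t,\cdot)$ and $\partial_tS(t,\cdot)$ are smooth where $A<B$.
\end{theorem}

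\begin{proof}
Put $G=B-A$ and $D=(\partial_t,\nabla)$. At each $z=(t,x)$ choose a subgradient $P(z)$ of $A(t,\cdot)$ and set $\Pi(z)=(-h(z,P(z)),P(z))$.

\emph{Step 1: mollification.} Let $\rho_r$ be a standard even mollifier on $\R^n$ with support in the ball of radius $r$. For $V\in\{A,B\}$ let $V_r=V*\rho_r$, the convolution being in $x$. Let $\delta>0$, $\eps\in(0,1]$ and $r=\eps\delta$. We claim that on the open set $\{G<12\delta^2\}$
\begin{gather}
|V_r-V|\le C\eps\delta^2,\qquad \partial_tV_r+h(t,x,\nabla V_r)\le C\eps\delta^2,\label{m1}\\
|DV_r-\Pi|\le C\delta,\qquad DV_r\text{ is locally Lipschitz with constant }C/\eps,\label{m2}
\end{gather}
with $C$ independent of $\delta$ and $\eps$.

Let $z=(t,x)$ be in this set, $P=P(z)$ and $q_t=h(t,\cdot,\nabla V(t,\cdot))$. By Lemma \ref{osc},
\begin{equation}\label{m3}
|\nabla V(t,x')-P|+|q_t(x')-h(z,P)|\le C\delta\quad\text{for a.e. $x'$ with }|x'-x|\le2r .
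\end{equation}
Since $\rho_r$ is even, the first inequality in \eqref{m1} follows.

Let $\mathcal B$ be the ball of centre $x$ and radius $r$. One of the matrix measures $K\,\mathrm{Id}\pm\nabla^2V(t,\cdot)$ is nonnegative, so it is controlled by its trace. Integrate the trace against a cut-off which equals $1$ on $\mathcal B$ and is supported in the double ball. By \eqref{m3} we get $|\nabla^2V(t,\cdot)|(\mathcal B)\le C\delta r^{n-1}$, and then the same bound holds for the total variation of $q_t$ in $\mathcal B$. The equation gives $V(t',\cdot)-V(t,\cdot)=-\int_t^{t'}q_s\,ds$. Therefore, as long as $(s,x)$ stays in $\{G<12\delta^2\}$ for $s$ between $t$ and $t'$,
\[
\|\nabla V(t',\cdot)-\nabla V(t,\cdot)\|_{L^1(\mathcal B)}\le C\delta r^{n-1}|t'-t| .
\]
Thus $(q_t*\rho_r)(x)$ is locally Lipschitz in $t$ with constant $C/\eps$, and it equals $-\partial_tV_r$. Convolving \eqref{m3} with $\rho_r$ and with $\nabla\rho_r$ gives $|DV_r-\Pi|\le C\delta$ and $|\nabla DV_r|\le C/\eps$. As $\partial_t\nabla V_r=\nabla\partial_tV_r$, this proves \eqref{m2}.

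Finally fix $u\in U$ and omit $t,u$ from the notation. Since $q_t\ge\nabla V\,g-l$,
\[
\partial_tV_r+\nabla V_r\,g(x)-l(x)\le\int\bigl[\nabla V(x')\bigl(g(x)-g(x')\bigr)+l(x')-l(x)\bigr]\rho_r(x-x')\,dx' .
\]
Replacing $\nabla V(x')$ by $P$ changes the integral by $O(\delta r)$. What remains is $O(r^2)$, because $l-Pg$ has bounded second derivatives and $\rho_r$ is even. This proves the claim.

\emph{Step 2: alternation.} Let $\delta_k=2^{-k}$ for $k\ge k_0$, where $G<3\delta_{k_0}^2$ everywhere. Let $V^k=A$ for $k$ even and $V^k=B$ for $k$ odd, and put
\[
Z_k=V^k_{\eps\delta_k}+(-1)^k\,\frac45\,\delta_k^2-\frac{t}{200\,T}\,\delta_k^2 .
\]
By \eqref{m1} we can fix $\eps$, independent of $k$, so that on $\{G<12\delta_k^2\}$ the function $Z_k$ is a subsolution and
\begin{equation}\label{Zk}
\bigl|Z_k-V^k-(-1)^k\tfrac45\delta_k^2\bigr|\le\delta_k^2/100 .
\end{equation}
On $\Omega_k=\{\delta_k^2/3<G<3\delta_k^2\}$ this applies to both $Z_k$ and $Z_{k+1}$. Hence
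\[
Y_k:=(-1)^k\delta_k^{-2}(Z_{k+1}-Z_k)\quad\text{satisfies}\quad|Y_k-(G/\delta_k^2-1)|\le1/50\quad\text{on }\Omega_k .
\]
Let $\omega$ be the convolution of $s\mapsto s_+$ with an even mollifier supported in $[-\frac18,\frac18]$. Then $0\le\omega'\le1$, $0\le\omega(s)-s_+\le\frac1{16}$, and $\omega(s)=s_+$ for $|s|\ge\frac18$. Define
\[
S=Z_{k+1}-(-1)^k\delta_k^2\,\omega(Y_k)\ \text{ on }\Omega_k,\qquad S=A\ \text{ on }\{G=0\}.
\]
Only consecutive sets $\Omega_k$ meet. On $\Omega_k\cap\Omega_{k+1}=\{\delta_k^2/3<G<3\delta_k^2/4\}$ we have $Y_k<-\frac18$ and $Y_{k+1}>\frac18$, so both formulas give $Z_{k+1}$. Thus $S$ is well defined, and it has the stated smoothness where $G>0$.

For $k$ even, $0\le\min(Z_k,Z_{k+1})-S\le\delta_k^2/16$ on $\Omega_k$. By \eqref{Zk}, $Z_{k+1}\le B$ there, and both $Z_k$ and $Z_{k+1}$ exceed $A+(\frac13-\frac15-\frac1{100})\delta_k^2>A+\delta_k^2/16$. Hence $A\le S\le B$. For $k$ odd the argument is symmetric, with the maximum in place of the minimum.

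\emph{Step 3: estimates.} On $\Omega_k$,
\[
DS=\omega'(Y_k)\,DZ_k+(1-\omega'(Y_k))\,DZ_{k+1},
\]
so $S$ is a subsolution by the convexity of $h$. By \eqref{m2}, $|DZ_{k+1}-DZ_k|\le C\delta_k$, whence $|DY_k|\le C/\delta_k$. It follows that $DS$ is bounded and locally Lipschitz on $\Omega_k$, with constants independent of $k$.

Let $S_k$ equal $S$ on $\{G>\delta_k^2/3\}$ and $Z_{k+1}$ on $\{G<3\delta_k^2/4\}$. These functions are subsolutions on the convex set $[0,T]\times\R^n$, with uniformly bounded and uniformly Lipschitz differentials, and $|S_k-S|\le C\delta_k^2$. Letting $k\to\infty$ ends the proof.
\end{proof}

\subsection{The super-Hamiltonian and its construction}\label{ssuper}

\begin{lemma}\label{lcal}
Let $\alpha$ be a smooth extension of $c_0$ and $\beta$ a $C^{1,1}$ extension of $c_f$. If the reference pair is a strong local minimiser of $J_{\alpha,\beta}$ among all pairs, there is a calibration $S$ with initial value $\alpha$. If the minimum is strict, then for $t>0$ the functions $S(t,\cdot)$ and $\partial_tS(t,\cdot)$ can be taken smooth away from $\wh\xi(t)$.
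\end{lemma}

\begin{proof}
We use the coordinates of Section \ref{coord} and cut off $\alpha,\beta$ away from $\xa,\xf$. Choose $\varrho>0$ so that, in the tube $|x-\wh\xi(t)|\le3\varrho$, the data are unchanged and the reference pair is minimising. Add to $l$ a large multiple of a smooth nonnegative function which vanishes in the $\varrho$-tube and equals $1$ outside the $2\varrho$-tube. As $g$ is bounded, a trajectory which leaves the $3\varrho$-tube spends a time bounded from below outside the $2\varrho$-tube, and its cost now exceeds $\wh J$. So the minimum has become global, and it is still strict if it was.

Taking minima over the pairs with $\xi(t)=x$, put
\[
B(t,x)=\min\Bigl\{\alpha(\xi(0))+\int_0^tl\,ds\Bigr\},\qquad A(t,x)=\wh J-\min\Bigl\{\int_t^Tl\,ds+\beta(\xi(T))\Bigr\}.
\]
These value functions are bounded and Lipschitz, and by dynamic programming they solve $\partial_tV+h(t,x,\nabla V)=0$ a.e.\ \cite[Chapter 7]{CS}. For a fixed control each expression in braces is a $C^{1,1}$ function of $x$, with uniform bounds. Hence $A$ and $B$ have the convexity properties required in Theorem \ref{ins}. Moreover $B-A$ is the least value of $J_{\alpha,\beta}-\wh J$ on the trajectories through $(t,x)$. It is nonnegative, and in the strict case it vanishes only on the graph of $\wh\xi$. Let $S'$ be given by Theorem \ref{ins}. Then $S'(0,\cdot)\le\alpha$ and $S'(T,\cdot)+\beta\ge\wh J$.

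It remains to adjust the initial value. The function $\alpha-S'(0,\cdot)$ is nonnegative and has a Lipschitz gradient. Therefore its square root $a$ is Lipschitz, and $|\nabla^2a|\le C/a$ where $a>0$. Let $\chi(s)=\exp(-s/(1-s))$ for $0\le s<1$ and $\chi(s)=0$ for $s\ge1$, so that $0\le\chi\le-\chi'$. Put $\Psi(s,a)=a^2\chi(s/a)$, with $\Psi(s,0)=0$, and
\[
S(t,x)=S'(t,x)+\Psi(\kappa t,a(x)).
\]
For $a>0$ the second derivatives of $\Psi$ are bounded and $|\partial_a\Psi|\le Ca$. The added term thus has uniformly bounded second derivatives when $a$ is replaced by $\sqrt{a^2+\eta}$, and letting $\eta\to0$ shows that it is $C^{1,1}$. Since $|\partial_a\Psi|\le-3\,\partial_s\Psi$, the function $S$ is a subsolution as soon as $\kappa>3\,\mathrm{Lip}(a)\sup|g|$.

We have $S(0,\cdot)=\alpha$ and $S(T,\cdot)+\beta\ge\wh J$. Integrating the subsolution inequality along $\wh\xi$ gives $S(T,\xf)+\beta(\xf)\le\wh J$. So $S$, restricted to the $\varrho$-tube, is a calibration. For $t>0$ the added term vanishes near the points where $a=0$. It is smooth where $a>0$, because $A(0,\cdot)<B(0,\cdot)$ there.
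\end{proof}

\begin{lemma}\label{lham}
Let $S$ be a calibration with smooth initial value $\alpha$, an extension of $c_0$. Suppose that $S(t,\cdot)$ and $\partial_tS(t,\cdot)$ are smooth away from $\wh\xi(t)$ for $t>0$. Put
\begin{equation}\label{H}
W_t=-\partial_tS(t,\cdot)-\wh F_t\circ d_xS(t,\cdot),\qquad H_t=\wh F_t+W_t\circ\pi .
\end{equation}
Then $H_t$ is differentiable for a.e.\ $t$ and $(\alpha,H)$ is a Hamiltonian certificate.
\end{lemma}

\begin{proof}
The function $W_t$ is nonnegative, uniformly Lipschitz, and smooth away from $\wh\xi(t)$ for $t>0$. Let $\phi_t$ be the flow of $f(\cdot,\up(t))$ on a small coordinate ball centred at $\xa=0$, and let $w_t=W_t\circ\phi_t$. By the chain rule
\begin{equation}\label{along}
S(t,\phi_t(x))=\alpha(x)+\int_0^t\bigl[f^0(\phi_s(x),\up(s))-w_s(x)\bigr]\,ds .
\end{equation}
Thus $\int_0^Tw_t(x)\,dt$ is a nonnegative $C^{1,1}$ function of $x$. It vanishes at $0$ by \eqref{calib}, so it is at most $C|x|^2$, and $w_t(0)=0$ for a.e.\ $t$.

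For large $k$ let $\eta_k(t)=2^k\max_{|x|\le2^{-k}}w_t(x)$, and let $L$ be a Lipschitz constant of all $w_t$. For a.e.\ $t$ we have $\eta_k\le L$, and $w_t\ge2^{-k}\eta_k/2$ on a ball of radius $2^{-k}\eta_k/(2L)$ contained in $\{|x|\le2^{1-k}\}$. Integration in $x$ and $t$ gives $\int_0^T\eta_k^{n+1}dt\le C2^{-k}$. These bounds are summable, so $\eta_k(t)\to0$ for a.e.\ $t$. For such $t$ the function $W_t$ is differentiable also at $\wh\xi(t)$, and
\begin{equation}\label{W0}
W_t(\wh\xi(t))=0,\qquad dW_t(\wh\xi(t))=0 .
\end{equation}

By dominated convergence we may now differentiate \eqref{along} at every $x$. For $\lambda(t)=d_xS(t,\phi_t(x))$ we obtain
\[
\lambda(t)\,\phi_{t*}=d\alpha(x)+\int_0^t\bigl[d_xf^0(\phi_s(x),\up(s))-dW_s(\phi_s(x))\bigr]\phi_{s*}\,ds .
\]
The Hamiltonian system of $H_t$ consists of $\dot x=f(x,\up(t))$ and of an affine equation for the covector, of which this is the variation of constants formula. Its solutions are therefore unique, and $\hc_t(d\alpha(x))=d_xS(t,\phi_t(x))$. This flow is Lipschitz and projects onto $\phi_t$, and $\vartheta$ is the integrand of \eqref{along}. We have proved (H1), (H3) and $\alpha_t=S(t,\cdot)$, hence also (H4). On $\hc_t(\Lambda)$ we have $H_t=-\partial_tS\ge F_{\max}$, which together with \eqref{W0} gives (H2).
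\end{proof}

\subsection{Abstract necessary and sufficient conditions}\label{sabs}

\begin{theorem}\label{char}
For a smooth extension $\alpha$ of $c_0$ consider the following statements.
\begin{enumerate}[(a)]
\item For some $C^{1,1}$ extension $\beta$ of $c_f$, the reference pair is a strong local minimiser of $J_{\alpha,\beta}$ among all pairs.
\item There is a calibration with initial value $\alpha$.
\item There is a Hamiltonian certificate $(\alpha,H)$.
\end{enumerate}
Then (c) $\Rightarrow$ (a) $\Leftrightarrow$ (b). If the minimum in (a) is strict, then (c) holds with $H$ of the form \eqref{H}. In particular, a strict strong local minimiser of $J$ among admissible pairs has a certificate if and only if (a) holds for some $\alpha$.
\end{theorem}

\begin{proof}
Lemmas \ref{lcal} and \ref{lham} give the implications which start from (a).

Assume (b) or (c), and in the second case put $S(t,\cdot)=\alpha_t$. By \eqref{alphat} and (H1)--(H3), in both cases $S$ and $d_xS$ are locally Lipschitz and \eqref{calib} holds, the inequality almost everywhere. Mollifying $S$ and integrating along a pair close to the reference one, we get
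\[
S(T,\xi(T))\le\alpha(\xi(0))+\int_0^Tf^0(\xi,\upsilon)\,dt .
\]
Let $\varpi_f$ be a smooth local retraction onto $N_f$ and set $\beta=(c_f+S(T,\cdot))\circ\varpi_f-S(T,\cdot)$. This function is $C^{1,1}$ and equals $c_f$ on $N_f$, and
\[
J_{\alpha,\beta}(\xi,\upsilon)\ge(c_f+S(T,\cdot))(\varpi_f(\xi(T)))\ge\wh J .
\]
Varying only the initial point in this inequality gives $d\beta(\xf)=-\wh\lambda(T)$. So (a) holds.

For the last statement, assume (a) and add $\dist^2(\cdot,N_0)$ to $\alpha$ and $\dist^2(\cdot,N_f)$ to $\beta$. A nearby pair which attains the minimum is then admissible, so the minimum is strict.
\end{proof}

\subsection{End-point constraints}\label{sends}

Condition (a) concerns trajectories which violate the constraints. We now derive it from a growth condition on the admissible ones. We work in the coordinates of Section \ref{coord}. For a pair $(\xi,\upsilon)$ put
\begin{gather*}
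e(t,u)=F_{\max}(\wh\lambda(t))-F(\wh\lambda(t),u)\ge0,\qquad j(t,u)=(g,\partial_xg,\partial_xl)(t,\wh\xi(t),u),\\
y(t)=(y_1,y_2,y_3)(t)=\int_0^t\bigl[j(s,\upsilon(s))-j(s,\up(s))\bigr]\,ds .
\end{gather*}
Fix a closed set $E\subseteq[0,T]$ containing $T$, and define
\begin{gather*}
\gamma_0=|\xi(0)-\xa|^2+\int_0^T|y|^2dt+\max_E|y|^2,\qquad \gamma=\gamma_0+\int_0^Te(t,\upsilon(t))\,dt,\\
\|w\|_E=\|w\|_{L^1(E)}+\|w\|_{L^2([0,T]\setminus E)} .
\end{gather*}
The order $\gamma$ combines the Weierstrass excess with a Goh primitive, in the manner of the quadratic orders of \cite{MO,ABDL}. We make two assumptions, with the same set $E$.

\begin{assumption}[Quadratic growth]\label{growth}
There is $c>0$ such that $J-\wh J\ge c\,\gamma$ for all admissible pairs whose trajectory is uniformly close enough to $\wh\xi$.
\end{assumption}

Along a pair let the matrix $X$ solve $\dot X=-X\,\partial_xg(t,\xi,\upsilon)$, $X(T)=\mathrm{Id}$, and let $\wh X$ correspond to the reference pair. We call $v\in\R^n$ a \emph{regular direction} if there are $z\in T_{\xa}N_0$ and $U$-valued controls $\upsilon_s$, defined for small $s>0$, such that
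\begin{gather}
\|\upsilon_s-\up\|_E=O(s),\qquad\int_0^Te(t,\upsilon_s(t))\,dt=O(s^2),\label{reg1}\\
v=\wh X(0)z+\lim_{s\to0}\frac1s\int_0^T\wh X\,\bigl[g(t,\wh\xi,\upsilon_s)-g(t,\wh\xi,\up)\bigr]\,dt .\label{reg2}
\end{gather}
Thus $v$ is the velocity of the final point under the variation.

\begin{assumption}[Controllability]\label{contr}
The convex cone generated by the regular directions and by $T_{\xf}N_f$ is the whole tangent space.
\end{assumption}

\begin{remark}\label{usual}
The usual variations are regular. If $w$ is bounded and $\up+sw$ takes values in $U$ for small $s$ of both signs, then $\upsilon_s=\up+sw$ satisfies \eqref{reg1}. So does the needle variation which moves by $\pm s$ a jump of $\up$ at an interior point $t_0$ of $E$, because $e(\cdot,\up(t_0\mp))$ is Lipschitz and vanishes at $t_0$. Assumption \ref{contr} therefore holds if the initial point, these switching times and the unconstrained components of the control move the final point in all directions transversal to $N_f$.
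\end{remark}

From now on $\alpha,\beta$ are smooth extensions, $\lc=J_{\alpha,\beta}-\wh J$, and the prefix $\delta$ denotes the difference from the reference value.

\begin{lemma}\label{area}
Let $(\xi,\upsilon)$ be a pair with $\xi$ close to $\wh\xi$, and let $p$ solve $\dot p=-\partial_xF(t,\xi,p,\upsilon)$, $p(T)=-d\beta(\xi(T))$. Then, with constants independent of the pair,
\begin{gather}
|\delta\xi(t)|+|\delta p(t)|+|\delta X(t)|\le C\bigl(\sqrt{\gamma_0}+|y(t)|\bigr),\label{a1}\\
\int_0^TX\,\bigl[g(t,\xi,\upsilon)-g(t,\xi,\up)\bigr]\,dt=O(\sqrt{\gamma_0}),\label{a2}\\
\int_0^T\bigl[F(t,\xi,p,\upsilon)-F(t,\xi,p,\up)\bigr]\,dt=\int_0^Te(t,\upsilon)\,dt-2\lc+O(\gamma_0).\label{a3}
\end{gather}
\end{lemma}

\begin{proof}
The functions $\xi,p,X$ are uniformly bounded and uniformly Lipschitz, and
\begin{gather*}
\delta\dot\xi=\dot y_1+O(|\delta\xi|),\qquad \delta\dot p=-\wh p\,\dot y_2+\dot y_3+O(|\delta\xi|+|\delta p|),\\
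\delta\dot X=-\wh X\dot y_2+O(|\delta\xi|+|\delta X|).
\end{gather*}
Integrate the first equation from $0$ and the others, by parts, from $T$. Since $|y(T)|+\int_0^T|y|\,dt\le C\sqrt{\gamma_0}$, Gronwall's lemma gives \eqref{a1}. The bracket in \eqref{a2} is $\delta\dot\xi+O(|\delta\xi|)$, so \eqref{a2} follows by another integration by parts.

Put $\rho=|\delta\xi|+|\delta p|$. By \eqref{a1}, $\rho(0)^2+\rho(T)^2+\int_0^T\rho^2dt\le C\gamma_0$. Let $\Delta(t)$ be the integrand of \eqref{a3}. The function $F(t,\cdot,\cdot,\upsilon)-F(t,\cdot,\cdot,\up)$ equals $-e(t,\upsilon)$ at $(\wh\xi,\wh p)$. At $(\xi,p)$ its partial derivatives are $-\delta\dot p+O(\rho)$ and $\delta\dot\xi+O(\rho)$. Taylor's formula gives
\[
\Delta=-e(t,\upsilon)+\delta p\,\delta\dot\xi-\delta\dot p\,\delta\xi+O(\rho^2).
\]
On the other hand $l(t,\xi,\upsilon)=p\,\dot\xi-\Delta-F(t,\xi,p,\up)$. Expanding the last term at $(\wh\xi,\wh p)$,
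\[
l(t,\xi,\upsilon)-l(t,\wh\xi,\up)=\frac d{dt}(\wh p\,\delta\xi)+\delta p\,\delta\dot\xi-\Delta+O(\rho^2).
\]
We integrate both identities. The boundary values of $\wh p\,\delta\xi$ cancel the first order terms of $\alpha$ and $\beta$. In terms of the symplectic area $\ac=\int_0^T\delta p\,\delta\dot\xi\,dt$ we obtain
\begin{equation}\label{a4}
\int_0^T\!\Delta\,dt=-\int_0^T\!e\,dt+2\ac+O(\gamma_0),\qquad \lc=\ac-\int_0^T\!\Delta\,dt+O(\gamma_0).
\end{equation}
Eliminating $\ac$ yields \eqref{a3}.
\end{proof}

\begin{theorem}\label{penalty}
Under Assumptions \ref{growth} and \ref{contr} there is $K>0$ such that
\[
\lc+K\bigl(\dist^2(\xi(0),N_0)+\dist^2(\xi(T),N_f)\bigr)\ge\gamma/K
\]
for all pairs, admissible or not, whose trajectory is uniformly close enough to $\wh\xi$.
\end{theorem}

\begin{proof}
\emph{Step 1: a sequence of competitors.} Otherwise there are pairs $(\xi_k,\upsilon_k)$, with $\xi_k\to\wh\xi$ uniformly, which violate the inequality for $K=k$. Along a subsequence $\upsilon_k$ converges weakly$^*$ to a control which forms with $\wh\xi$ an admissible pair. As $\gamma$ is bounded, this pair has $\lc\le0$, so $\gamma=\lc=0$ for it by Assumption \ref{growth}. We drop the index $k$, assume $c\le1$, and set $R^2=\gamma+|\lc|$. Then $R>0$, $R\to0$ and $y\to0$ uniformly. The violated inequality also gives
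\begin{equation}\label{viol}
\dist(\xi(0),N_0)+\dist(\xi(T),N_f)=o(R),\qquad c\gamma-\lc\ge\frac c4R^2\quad\text{for large }k .
\end{equation}
We shall make the pair admissible while changing $\gamma$ and $\lc$ by a small fraction of $R^2$.

\emph{Step 2: a family of corrections.} Near $\xf$ write $N_f=\psi^{-1}(0)$ with $\psi$ a submersion, and let $\varpi_0$ be a smooth local retraction onto $N_0$. By Assumption \ref{contr} there are finitely many regular directions $v_i$, with data $z_i,\upsilon_{i,s}$, such that $0$ is interior to the convex hull of the vectors $d\psi(\xf)v_i$. Hence, on some ball $|w|\le\varrho$, there are affine functions $\eta_i(w)\ge0$ with sum $1$ such that $v_w=\sum\eta_i(w)v_i$ satisfies $d\psi(\xf)v_w=w$. If $N_f$ is open, this ball is a point and we use the direction $0$.

Fix $Q\ge2$ and $0<\theta\le Q^{-2}$, to be chosen below, and let $s=QR$. Put $z_w=\sum\eta_i(w)z_i$, and let $\upsilon'$ be the relaxed control which gives mass $\eta_i(w)$ to $\upsilon_{i,s}$. For $\tau\in[0,1]$ let $\xi^\tau$ be the trajectory with
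\[
\upsilon^\tau=(1-\tau\theta)\upsilon+\tau\theta\upsilon',\qquad \xi^\tau(0)=\xi(0)+\tau\zeta,\qquad\zeta=\varpi_0(\xi(0)+\theta sz_w)-\xi(0),
\]
where controls are combined as measures. Then $\xi^1(0)\in N_0$, and $\zeta=\theta sz_w+o(R)$ by \eqref{viol}.

In the rest of the proof the constants in $C$ and $O(\cdot)$ do not depend on $Q,\theta,w,\tau$, and the estimates hold for $k$ large in terms of $Q$ and $\theta$. In particular any term $o(R)$ is at most $\theta R$. Both $y$ and $\int e\,dt$ are affine in the control, and for $\upsilon'$ they are $O(s)$ and $O(s^2)$. Consequently
\begin{equation}\label{gam}
|\gamma^\tau-\gamma|\le C\theta Q^2R^2,\qquad\gamma^\tau\le CR^2 ,
\end{equation}
and $\xi^\tau\to\wh\xi$ uniformly in $t,\tau,w$.

\emph{Step 3: first variations.} With $p^\tau,X^\tau$ as in Lemma \ref{area}, the usual formulas read
\begin{align*}
\frac d{d\tau}\xi^\tau(T)&=X^\tau(0)\zeta+\theta\int_0^TX^\tau\bigl[g(t,\xi^\tau,\upsilon')-g(t,\xi^\tau,\upsilon)\bigr]dt,\\
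\frac d{d\tau}\lc^\tau&=\bigl(d\alpha(\xi^\tau(0))-p^\tau(0)\bigr)\zeta-\theta\int_0^T\bigl[F(t,\xi^\tau,p^\tau,\upsilon')-F(t,\xi^\tau,p^\tau,\upsilon)\bigr]dt .
\end{align*}
We split both integrals according to the identity of measures
\[
\upsilon'-\upsilon=(1-\tau\theta)^{-1}\bigl[(\upsilon'-\up)-(\upsilon^\tau-\up)\bigr].
\]
By \eqref{a2}, \eqref{a3} and \eqref{gam}, the contributions of $\upsilon^\tau-\up$ are $O(R)$ and $O(R^2+|\lc^\tau|)$ respectively. In the contributions of $\upsilon'-\up$ we replace $\xi^\tau,p^\tau,X^\tau$ by their reference values. By \eqref{a1} the error is at most
\[
C\max_i\int_0^T|\upsilon_{i,s}-\up|\,(R+|y^\tau|)\,dt\le CR\max_i\|\upsilon_{i,s}-\up\|_E\le CsR .
\]
By \eqref{reg1} and \eqref{reg2}, these contributions are therefore $s(v_w-\wh X(0)z_w)+o(R)$ and $O(s^2)$. The boundary terms are $\theta s\wh X(0)z_w+o(R)$ and $O(\theta sR)$. Since $(1-\tau\theta)^{-1}=1+O(\theta)$ and $\theta s\le R$, we conclude that
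\[
\frac d{d\tau}\xi^\tau(T)=\theta s\,v_w+O(\theta R),\qquad\Bigl|\frac d{d\tau}\lc^\tau\Bigr|\le C\theta\,(Q^2R^2+|\lc^\tau|).
\]
Integrating in $\tau$, and using \eqref{viol} and Gronwall's lemma, we get
\begin{equation}\label{fin}
\Bigl|\frac{\psi(\xi^1(T))}{\theta s}-w\Bigr|\le\frac CQ,\qquad|\lc^1-\lc|\le C\theta Q^2R^2 .
\end{equation}

\emph{Step 4: conclusion.} Choose $Q$ with $C/Q\le\varrho$. The continuous map $w\mapsto w-\psi(\xi^1(T))/(\theta s)$ sends the ball $|w|\le\varrho$ into itself, so it has a fixed point by Brouwer's theorem. The corresponding pair $(\xi^1,\upsilon^1)$ is admissible, and $\lc^1\ge c\gamma^1$ by Assumption \ref{growth}. Now \eqref{gam} and \eqref{fin} give $c\gamma-\lc\le C\theta Q^2R^2$. For $\theta$ small this contradicts \eqref{viol}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Consider problem \eqref{cost}--\eqref{ends}, with $U$ compact. Suppose that the normal extremal $\wh\lambda$ satisfies Assumptions \ref{growth} and \ref{contr} for some set $E$, and let $\alpha$ be any smooth extension of $c_0$. Then for every large $K$ there is a Hamiltonian certificate with initial function $\alpha+K\dist^2(\cdot,N_0)$. Its super-Hamiltonian is $\wh F_t+W_t\circ\pi$ with $W_t\ge0$, its flow projects onto the flow of the reference control, and $(t,x)\mapsto\alpha_t(x)$ is $C^{1,1}$.
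\end{theorem}

\begin{proof}
By Theorem \ref{penalty}, condition (a) of Theorem \ref{char} holds for $\alpha+K\dist^2(\cdot,N_0)$ and $\beta+K\dist^2(\cdot,N_f)$. The minimum is strict, because $\gamma=0$ implies $\xi=\wh\xi$ by \eqref{a1}. Apply Lemmas \ref{lcal} and \ref{lham}.
\end{proof}

\begin{remark}\label{orders}
By \eqref{a4}, $\int_0^Te\,dt=\lc+\ac+O(\gamma_0)$. Hence Assumption \ref{growth} follows from growth in any order which dominates $\gamma_0+|\ac|$. One such order, for $E=[0,T]$, is $|\xi(0)-\xa|^2+(\int_0^T|\upsilon-\up|\,dt)^2$, since $|\ac|\le\|\delta p\|_\infty\|\delta\dot\xi\|_{L^1}$. If the data are affine in a scalar control, another is $\gamma_0$ with $y$ replaced by $\bar y(t)=\int_0^t(\upsilon-\up)\,ds$. Indeed in that case $\dot y$ is $\dot{\bar y}$ times a Lipschitz function, and $y$ and $\ac$ are estimated by parts, using $2\bar y\dot{\bar y}=\frac d{dt}\bar y^2$.
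\end{remark}

\subsection{The limits of the approach}\label{slim}

\begin{example}[The regularity is optimal]\label{sharp}
On $M=\mathbb C$, with free end points, let $T=\pi$, $U=[-1,1]$, $f=ix/2$, $f^0=u\,\mathrm{Re}\,x^2$, $c_0=\frac52|x|^2$ and $c_f=0$. A pair starting at $z$ costs at least $\frac52|z|^2-\int_0^\pi|\mathrm{Re}(e^{it}z^2)|\,dt=\frac12|z|^2$. For $\wh\xi=0$ we have $\gamma=|z|^2$, so Theorem \ref{main} applies. For any certificate, the constant controls $\pm1$ on the two halves of $[0,\pi]$ give, for small $z$,
\[
|\mathrm{Re}((i-1)z^2)|\le\alpha_{\pi/2}(e^{i\pi/4}z)\le\tfrac52|z|^2-|\mathrm{Re}((1+i)z^2)| .
\]
A quadratic form between these bounds would have trace at least $2\sqrt2$ and at most $5-2\sqrt2$, which is impossible. So $d\alpha_{\pi/2}$ is not differentiable at the reference point.
\end{example}

\begin{example}[Growth alone is not enough]
On $\R^2$ let $f=0$, $f^0=c_f=0$, $c_0=-x_1^2$, $N_0=\{x_2=0\}$ and $N_f=\{x_2=x_1^3\}$. The only admissible trajectory is $0$, and Assumption \ref{growth} holds. Every $C^{1,1}$ extension of $c_f$ satisfies $\beta(x_1,0)=O(|x_1|^3)$, so condition (a) of Theorem \ref{char} fails.
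\end{example}

One might hope that such failures occur only for a null set of end-point data. When the value function is semiconcave, Alexandrov's theorem does provide an exact quadratic penalty almost everywhere. In general the hope is false. The construction resembles that of Takagi's nowhere differentiable function.

\begin{theorem}\label{bad}
There are smooth $f,f^0$ on $\R^2\times\R^4$ and a compact set $U\subset\R^4$ with the following property. Let $T=1$, $c_0=c_f=0$, $N_0=\{0\}$, $N_f=\R\times\{x\}$, and let $v(x)$ be the minimum cost. Then $v$ is Lipschitz on $[-2,2]$. For all $x$ in a subset of $[-1,1]$ of positive measure the optimal trajectory is unique, has no abnormal multiplier, and has no Hamiltonian certificate for any choice of the multiplier.
\end{theorem}

\begin{proof}
\emph{Step 1: a problem in stages.} A point starts at $0\in\R$. At stage $k=0,1,\dots$ it moves from $y$ to $x$, with $x-y$ in a compact interval $I_k\ni0$, at the cost
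\[
\varphi_k(x-y)+\tfrac k2(x^2-y^2),
\]
where $\varphi_k$ is convex and piecewise affine on $I_k$ and $\varphi_k(0)=0$.

To realise this by a control system, take a smooth $\chi\ge0$ on $\R^2$ such that $\chi(\cdot,2^{-k})$ is positive exactly on $(1-2^{-k},1-2^{-k-1})$, and let $m_k$ be its integral. With state $(\tau,x)$ set
\begin{gather*}
\dot\tau=1,\qquad\dot x=\chi(\tau,u_4)\,u_1,\qquad f^0=\chi(\tau,u_4)\,(u_2x+u_3),\\
U=\{0\}\cup\bigcup_{k\ge0}\bigl\{\bigl(u/m_k,\ ku/m_k,\ \varphi_k(u)/m_k,\ 2^{-k}\bigr):u\in I_k\bigr\}.
\end{gather*}
On the $k$-th time interval the controls with $u_4\ne2^{-k}$ act like $u=0$, and by Jensen's inequality the least cost of a displacement is the one prescribed. If the displacement is a vertex of $\varphi_k$, this cost is attained by one trajectory only.

We shall have $I_0=[-3,3]$, $\mathrm{Lip}\,\varphi_0\le3$ and $|I_{k+1}|\le|I_k|/2$. Moreover the numbers $\sigma_k=k|I_k|+\max|\varphi_k|$ will satisfy $\sigma_k\le2^{-k}\min(1,m_k)$ for $k\ge1$. Then $U$ is compact. With $z_k=\sum_{i\ge k}u_i$, for $|x|\le2$ we have
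\begin{equation}\label{vform}
v(x)=\min_{u_k\in I_k,\ k\ge1}\Bigl\{\varphi_0(x-z_1)+\sum_{k\ge1}\bigl[\varphi_k(u_k)+\tfrac k2u_k(2x-z_k-z_{k+1})\bigr]\Bigr\},
\end{equation}
so $v$ is $4$-Lipschitz.

\emph{Step 2: induction.} The function $\varphi_k$ will be the piecewise affine interpolant, on a grid $d_k\Z$, of a function $\psi_k$ on $I_k$ such that $\psi_k-u^2/2$ is convex and piecewise affine. The grid will contain the end points of $I_k$ and the break points of $\psi_k$. Then all its nodes in $I_k$ are vertices of $\varphi_k$, and $\varphi_k=\psi_k+b_{d_k}$, where
\[
b_d(u)=\tfrac12(u-a)(a+d-u)\quad\text{for }u\in[a,a+d],\ a\in d\Z .
\]
Note that $\mathrm{Lip}\,b_d=d/2$. We extend $\varphi_k,\psi_k$ by $+\infty$ outside $I_k$. Let $v_k(x)$ be the least cost of reaching $x$ with the stages $0,\dots,k$, and let $\tilde v_k$ be the same with $\psi_k$ in place of $\varphi_k$. Let $v_{-1}$ be $0$ at the origin and $+\infty$ elsewhere.

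The inductive hypothesis is that we have $\psi_k$, a number $c_k>0$, and a finite disjoint union $G_k\subseteq[-1,1]$ of compact intervals, with $|G_k|>1$, as follows. For each interval $\Gamma$ of $G_k$ there is a point $y_\Gamma$ such that $\Gamma-y_\Gamma$ lies in one quadratic piece of $\psi_k$ and, for all $x\in\Gamma$, the function
\begin{equation}\label{sharpmin}
y\mapsto v_{k-1}(y)-\tfrac k2y^2+\psi_k(x-y)
\end{equation}
exceeds its value at $y_\Gamma$ by at least $c_k|y-y_\Gamma|$. We start with $\psi_0=u^2/2$, $G_0=[-1,1]$ and $y_\Gamma=0$.

By this hypothesis, $\tilde v_k(x)-\frac{k+1}2x^2$ is affine on each $\Gamma$. Let $s_1<\dots<s_N$ be its different slopes, and let $d=d_k$ be smaller than $c_k$ and than the gaps between them. Then $y_\Gamma$ remains the unique minimiser of \eqref{sharpmin} when $\psi_k$ is replaced by $\varphi_k$, so that
\[
v_k(x)=\tilde v_k(x)+b_d(x-y_\Gamma)\quad\text{on }\Gamma .
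\]
Put $I_{k+1}=[0,Nd]$ and $\bar u_i=(i-\frac12)d$. Define $\psi_{k+1}$ by $\psi_{k+1}(0)=0$ and $\psi_{k+1}'(u)=s_i+u-\bar u_i$ for $|u-\bar u_i|<d/2$. Then $\psi_{k+1}-u^2/2$ is convex and piecewise affine.

Suppose that $[x-Nd,x]\subset\Gamma$ and that the slope on $\Gamma$ is $s_i$. Up to a term independent of $y$, the function \eqref{sharpmin} of index $k+1$ is at least
\[
b_d(y-y_\Gamma)+\tfrac12(x-\bar u_i-y)^2,
\]
with equality when $|x-\bar u_i-y|\le d/2$. This lower bound is the piecewise affine interpolant of $\frac12(x-\bar u_i-y)^2$ on the grid $y_\Gamma+d\Z$. It has its minimum at the node nearest to $x-\bar u_i$, and it grows from there with a slope at least equal to the distance of $x-\bar u_i$ from the midpoints of the grid.

Remove from each $\Gamma$ the points at distance less than $2Nd$ from its ends, and small open neighbourhoods of the finitely many $x$ for which $x-\bar u_i$ is a midpoint. For small $d$ the remaining set $G_{k+1}$ satisfies the inductive hypothesis. Since $N$ and the $s_i$ do not depend on $d_k$, we can also make $|I_{k+1}|$ and $\sigma_{k+1}$ as small as we wish. The set $G=\bigcap G_k$ has measure at least $1$.

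\emph{Step 3: supporting parabolas.} For $w\in C([-2,2])$ let $P_K(w)$ be the compact set of the points of $[-1,1]$ at which $w+Kx^2$ has an affine minorant on $[-2,2]$ touching it. As in \eqref{vform}, $\tilde v_k$ is $4$-Lipschitz. On $P_K(\tilde v_k)\cap\operatorname{int}G_k$ the derivative of $\tilde v_k+Kx^2$ is therefore nondecreasing and bounded in modulus by $4+2K$. On each $\Gamma$ this derivative is affine with slope $k+1+2K$. Hence
\[
|P_K(\tilde v_k)\cap G_k|\le(8+4K)/(k+1).
\]
The set $P_K(w)$ depends upper semicontinuously on $w$ in the uniform norm. So there is $\eps_k>0$, known before $d_k$ is chosen, such that $\|w-\tilde v_k\|_\infty\le\eps_k$ implies
\[
|P_{\sqrt k}(w)\cap G_k|\le(9+4\sqrt k)/(k+1).
\]
By \eqref{vform}, $\|v-\tilde v_k\|_\infty\le d_k^2/8+C\sum_{i>k}\sigma_i$ with an absolute constant $C$. Choosing each $d_k$ small enough in turn, we make this at most $\eps_k$ for every $k$. Since $P_K(v)$ increases with $K$, it follows that $P_K(v)\cap G$ is a null set for every $K$.

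\emph{Step 4: conclusion.} Let $x\in G$ and let $\Gamma$ be the interval of $G_k$ containing $x$. After stage $k$ an optimal trajectory is within $2|I_{k+1}|$ of $x$, hence in $\Gamma$. So before stage $k$ it is at $y_\Gamma$. All these positions are thus determined, and by Step 2 the $k$-th displacement lies in $d_k\Z$. By Step 1 the optimal trajectory is unique, and it has an ordinary control. An abnormal multiplier would have a constant nonzero component along $dx$ and would force the first displacement to be $\pm3$, which is impossible for $|x|\le1$.

Suppose that this trajectory has a certificate, and let $\beta$ be given by Theorem \ref{char}. By compactness and uniqueness, optimal trajectories for $x'$ converge to it as $x'\to x$. Therefore $v(x')+\beta(1,x')\ge v(x)$ for $x'$ near $x$. As $\beta$ is $C^{1,1}$, $\beta(1,x)=0$ and $v$ is bounded, $x$ belongs to $P_K(v)$ for some integer $K$. By Step 3 this happens only on a null subset of $G$.
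\end{proof}

\section{Final Comments}

Theorem \ref{main} takes growth as a hypothesis, so it does not replace the second order tests of \cite{ASZ,PSp,PSt,CSt,CP,AM}. It shows that, under Assumption \ref{contr}, a certificate exists whenever growth of order $\gamma$ holds, by whatever method this was established. We indicate its scope in the main situations.

\begin{itemize}
\item \textbf{Bang--bang and regular controls.} One takes $E=[0,T]$. By Remarks \ref{usual} and \ref{orders}, quadratic growth in the initial point and in the $L^1$ norm of the control, together with controllability, gives a certificate. The multiplicity of the switches plays no role.

\item \textbf{Singular and bang--singular controls.} One takes for $E$ the final time together with closed neighbourhoods of the switching times used in Assumption \ref{contr}. Any number of inputs and of arcs is allowed, and the controlled vector fields need not commute. Along singular arcs of higher order the cost is not expected to grow like $\gamma$. For them we only have Theorem \ref{char}, whose condition (a) is automatic for a minimiser with free end points.

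\item \textbf{Variable final time.} The usual rescaling $\dot x=\tau f(x,u)$, $\dot\tau=0$, with running cost $\tau f^0$, turns a problem with variable final time, such as the minimum time problem, into one with fixed final time. Our results apply to the rescaled problem. Unbounded control sets are not treated here.
\end{itemize}

\end{document}
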